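\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hval}{\widehat{\mathrm{val}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hOPT}{\widehat{\mathrm{OPT}}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\title{Learning Relations Without a Hypothesis Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many random individuals are needed to optimize a bounded objective over \emph{all} predictors that label $k$-tuples of individuals, such as similarity functions or preference relations. For $k\ge2$, the best general bounds we know of come from nondeterministic property testing. They are triply exponential for pairs, and towers of growing height for larger $k$. We prove a polynomial bound for every $k$: if the objective inspects $r$ individuals at a time and there are $q$ labels, then $O_k(r^{k+1}\log q/\eps^2)^{2^k}$ samples suffice to estimate the optimum, and to learn a predictor that attains it, within $\eps$. We also show that $\tilde\Omega(\eps^{-2^k})$ samples are necessary. For pairs we give a matching upper bound, so the sample complexity is $\tilde\Theta(\eps^{-4})$, in contrast to $\Theta(\eps^{-2})$ for labels on individuals. As a consequence, certificates reduce the sample complexity of testing dense graphs and hypergraphs by at most a polynomial.
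\end{abstract}

\section{Introduction}

Many learning systems make predictions about several individuals at once. They decide whether two records are similar, which of two candidates should be ranked first, or whether a link should be recommended. Such predictions are usually judged jointly: a similarity function is scored on triplets, and a preference relation is penalized for its cycles. In practice the score is optimized on a sample. Unless the predictor is restricted in some way, it is unclear what the result says about the population.

For labels on single individuals, Goldreich, Goldwasser and Ron \cite{GGR} discovered that no restriction is needed. The best cut of a random sample of $\mathrm{poly}(1/\eps)$ vertices has nearly the same value as the best cut of the whole graph, and a sample of this size suffices to learn a nearly optimal cut. The phenomenon extends to all dense constraint satisfaction problems \cite{AFKK}, and the optimal sample size for estimation was recently shown to be $\Theta(\eps^{-2})$ \cite{BK,BW}.

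Labels on pairs leave much more room to overfit, since $n$ individuals now carry about $n^2$ free parameters. Lov\'asz and Vesztergombi \cite{LV} considered this situation under the name \emph{nondeterministic testing}, with the labeling playing the role of a certificate. They proved by compactness that a sample of bounded size still suffices, and asked for explicit bounds. Gishboliner and Shapira \cite{GS} gave a bound of tower type. Karpinski and Mark\'o reduced it to a triple exponential in the number of vertices that the objective inspects \cite{KM1}, and obtained a tower of height linear in $k$ for labels on $k$-tuples \cite{KM2}. These results leave open whether a polynomial sample suffices, even for pairs.

In this work, we show that it does, for every $k$ and every bounded objective (Theorem~\ref{thm:poly}). The degree of the polynomial must grow exponentially with $k$: the optimal exponent of $1/\eps$ lies between $2^k$ and $2^{k+1}$ (Theorem~\ref{thm:lb}). For pairs, we show that the exponent is exactly $4$ (Theorem~\ref{thm:pairs}). The upper bounds cover both estimating the optimum and learning a predictor, and the lower bound applies to all algorithms for either task.

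\section{Setting and relational predictors}

\paragraph{Notation.}
Let $\X$ be a finite set of feature vectors and $\mu$ an unknown distribution on $\X$. None of our bounds depends on $|\X|$. We write $\mu\psi$ for the mean of a function $\psi$ under $\mu$. A \emph{labeling of order $k$} of an index set assigns a label in $[q]$, where $q\ge2$, to each ordered tuple of at most $k$ distinct indices. This includes the empty tuple, so a labeling of order $0$ is a single global label. The symbols $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(1/\eps)$.

\subsection{Relational predictors}

An \emph{objective of order $k$ and arity $r$} is an arbitrary function $W(x_1,\dots,x_r;a)\in[0,1]$ of $r$ feature vectors and a labeling $a$ of $[r]$ of order $k$. We assume $r>k$, adding dummy arguments if necessary. For instance, a bounded triplet score for a $q$-valued similarity function has $k=2$ and $r=3$.

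Individuals with identical features may need to be treated differently, so we allow a predictor to randomize.

\begin{definition}[Relational predictor]
A predictor $f$ of order $k$ gives each individual an independent random \emph{tag} from a finite set, with a law that may depend on the individual's features. It labels each tuple of at most $k$ individuals by a fixed function of their features and tags. Its value $\val_\mu(f)$ is the expectation of $W$ on $r$ independent individuals from $\mu$, labeled by $f$. We write $\OPT=\sup_f\val_\mu(f)$.
\end{definition}

Tags matter only when $\mu$ has heavy atoms. Drawing one tag for each $x\in\X$ in advance changes the expected value by at most the probability that two of the $r$ individuals have the same features.

\subsection{Learning model}

\paragraph{Sample access.}
An algorithm knows $W$ and receives independent samples $x_1,\dots,x_n\sim\mu$. Thus, as in clustering, the objective is determined by the features, and there are no hidden target labels. The empirical value $\hval(s)$ of a labeling $s$ of $[n]$ is the average of $W$ over ordered $r$-tuples of distinct indices. The \emph{sample optimum} is $\hOPT_n=\max_s\hval(s)$. It requires evaluating $W$ only on the sample.

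\paragraph{Measuring optimality.}
The \emph{error} of the sample optimum is $(\E(\hOPT_n-\OPT)^2)^{1/2}$. The \emph{regret} of a learner that outputs $f$ is $\OPT-\E\,\val_\mu(f)$. We count samples, and make no claims about running time. The following observation shows that to bound the error, it suffices to bound overfitting in expectation.

\begin{proposition}\label{prop:easy}
For $n\ge r$, we have $\E\,\hOPT_n\ge\OPT$ and $\mathrm{Var}(\hOPT_n)\le r^2/(4n)$.
\end{proposition}
\begin{proof}
Applying a predictor $f$ to the sample gives a labeling with expected empirical value $\val_\mu(f)$. Changing one $x_i$ changes every $\hval(s)$, and hence their maximum, by at most $r/n$. The variance bound is the bounded differences form of the Efron--Stein inequality.
\end{proof}

\section{Learning a relational predictor}

Our first result is a polynomial bound for every order.

\begin{theorem}\label{thm:poly}
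For each $k\ge1$ there is a constant $C_k$ with the following property. Let $W$ have order $k$, arity $r$ and $q$ labels, let $\eps\in(0,1)$, and suppose
\[
n\ge\left(\frac{C_k\,r^{k+1}\ln(2q)}{\eps^2}\right)^{2^k}.
\]
Then the sample optimum has error at most $\eps$ for every $\mu$. Moreover, there is a learner that uses $n$ samples and has regret at most $\eps$ for every $\mu$.
\end{theorem}

The proof lowers the order one step at a time. We set aside a few \emph{pinned} individuals, and let each tuple of fewer than $k$ individuals record all labels that it shares with them. An entropy argument shows that, given these records, the labels of the $k$-tuples are nearly independent. We can therefore delete those labels and let the objective resample them. The new objective has order $k-1$ and an exponentially larger alphabet. The next step depends only on the logarithm of the alphabet size, so each step merely squares the number of pinned individuals. At order $0$, a union bound finishes the argument. The full proof is in Appendix~\ref{app:pin}; the learner there is obtained from the minimax theorem.

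\subsection{Testing without certificates}

Let $\mathcal P$ be a property of $k$-uniform hypergraphs, and fix a proximity parameter. A \emph{certificate} for a hypergraph $G$ is a labeling of its vertex set of order $k$. A \emph{verifier} samples $r$ distinct vertices and sees the restrictions of $G$ and of the certificate to them. If $G\in\mathcal P$, some certificate must be accepted with probability at least $2/3$. If $G$ is far from $\mathcal P$, every certificate must be accepted with probability at most $1/3$. A \emph{tester} is a verifier that uses no certificate.

This covers the model of \cite{LV}, where the certificate is a coloring that refines $G$. There, let each label specify one color to use on an edge and another to use on a non-edge.

\begin{corollary}\label{cor:test}
If $\mathcal P$ has a verifier with $r$ sampled vertices and $q$ labels, then it has a tester for the same proximity parameter that samples $O_k\big((r^{k+1}\log q)^{2^k}\big)$ vertices. For graphs, this is $O(r^{12}\log^4q)$.
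\end{corollary}
\begin{proof}
If $G$ has fewer than $100r^2$ vertices, read all of it. Otherwise let $\mu$ be uniform on the vertices, and let $W$ be the verifier's acceptance probability, set to $0$ if a vertex repeats. Tags do not help, so $\OPT$ is the best acceptance probability times the probability of no repetition. It is at least $0.66$ if $G\in\mathcal P$, and at most $1/3$ if $G$ is far from $\mathcal P$. Accept if $\hOPT_n\ge1/2$, and apply Theorem~\ref{thm:poly} with $\eps=1/20$ and Chebyshev's inequality.
\end{proof}

\section{Reducing pairs to individuals}\label{sec:pairs}

For pairs, Theorem~\ref{thm:poly} gives the exponent $8$. A different argument gives the optimal exponent. In this section, implied constants depend only on $r$ and $q$.

\begin{theorem}\label{thm:pairs}
For objectives of order $2$, the sample optimum has error $O(n^{-1/4})$. Moreover, there is a learner with regret at most $\eps$ that uses $O(\eps^{-4})$ samples.
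\end{theorem}

The proof studies the best way to add one individual to a population that is already labeled. Fix a predictor $f$ of order $k$, a distribution $\lambda$ on $\X$, and a newcomer $z\in\X$. In the \emph{insertion problem}, the individuals are drawn from $\lambda$ and carry their tags under $f$ as part of their features. Given $r-1$ of them, the objective averages $W$ over the $r$ positions at which $z$ can be inserted. Tuples that avoid $z$ are labeled by $f$, and the labels of tuples that contain $z$ are to be optimized.

A tuple containing $z$ is described by at most $k-1$ other individuals and one of at most $k$ positions. The insertion problem therefore has order $k-1$, arity $r-1$ and $q^k$ labels. Denote its optimum by $\phi_{f,\lambda}(z)$. Although $f$ is unrestricted, these functions of $z$ converge uniformly. Let $\hat\mu$ be the empirical distribution of the sample.

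\begin{lemma}\label{lem:uc}
Let $k\in\{1,2\}$. Suppose that for objectives of order $k-1$, the sample optimum on $m$ individuals has error $O(m^{-1/2})$. Then for every $\theta\in[0,1]$, with $\lambda=\theta\hat\mu+(1-\theta)\mu$,
\[
\E\sup_f\,(\hat\mu-\mu)\phi_{f,\lambda}=O\big(n^{-1/2^k}\big).
\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:uc}. Algorithm~1 uses it to turn the sample gradually into the population.

\begin{figure}[t]
\noindent\textbf{Algorithm 1:} Block Replacement\\[2pt]
\fbox{\parbox{0.97\textwidth}{
Each individual belongs to a uniformly random one of $B\ge2$ blocks. At stage $b$, features in blocks $1,\dots,b$ are drawn from $\mu$, and features in the other blocks from $\hat\mu$.
\begin{itemize}
\item Find an optimal labeling $s$ of the sample. Let $f_0$ tag an individual $x$ with a uniformly random index $i$ such that $x_i=x$, and label tuples of distinct tags according to $s$.
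\item For $b=1,\dots,B$:
\begin{itemize}
\item Let $f$ be the restriction of $f_{b-1}$ to the blocks other than $b$.
\item For each $z\in\X$, obtain a predictor $g_z$ for the problem of inserting $z$ among those blocks. Give their members the additional tags that $g_z$ requires.
\item Let $f_b$ follow $f$ on tuples that avoid block $b$, and follow $g_z$ on tuples whose only member in block $b$ has features $z$.
\end{itemize}
\item Output $f_B$. Labels not specified above are arbitrary.
\end{itemize}}}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We show successively for $k=0,1,2$ that the error is $O(n^{-1/2})$, $O(n^{-1/2})$ and $O(n^{-1/4})$, and that $O(\eps^{-(k+2)})$ samples suffice for learning. For $k=0$ there are $q$ candidate labels, and each empirical value is unbiased with variance $O(1/n)$. Both claims follow.

Let $k\in\{1,2\}$, and run Algorithm~1 with predictors $g_z$ of regret at most $\eta$. Let $V_b$ be the value of $f_b$ on the population of stage $b$. The $r$ initial tags collide with probability at most $r^2/n$, so $V_0\ge\hOPT_n-r^2/n$.

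In step $b$, the features outside block $b$ have distribution
\[
\lambda=\frac{(B-b)\hat\mu+(b-1)\mu}{B-1}.
\]
We regard the block index as part of the tag, drawn from its conditional law given the features, so that $f$ is a predictor for $\lambda$. Let $\pi_0$ and $\pi_1\le r/B$ be the probabilities that none, and exactly one, of $r$ individuals lies in block $b$. The remaining probability is at most $r^2/B^2$. Once we fix the features $z$ and the tag of a single member of block $b$, the predictor $f_{b-1}$ gives a feasible solution to its insertion problem. Hence
\begin{align*}
V_{b-1}&\le\pi_0\val_\lambda(f)+\pi_1\,\hat\mu\phi_{f,\lambda}+r^2/B^2,\\
V_b&\ge\pi_0\val_\lambda(f)+\pi_1\,\E_{z\sim\mu}\val(g_z),
\end{align*}
where $\val(g_z)$ is the value in the insertion problem. Subtract, take expectations, apply Lemma~\ref{lem:uc}, and sum over $b$. This gives
\begin{equation}\label{eq:transfer}
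\E\,\val_\mu(f_B)\ge\E\,\hOPT_n-O\big(n^{-1/2^k}+\eta+1/B\big).
\end{equation}
The left side is at most $\OPT$. Letting $\eta\to0$ and $B\to\infty$ and using Proposition~\ref{prop:easy} bounds the error.

To learn, take $\eta=\Theta(\eps)$, $B=\Theta(1/\eps)$ and $n=\Theta(\eps^{-2^k})$, and obtain $g_z$ from the learner of order $k-1$. Each of its samples can be simulated with at most one fresh draw from $\mu$. We use new draws at each step. Within a step the same draws serve every $z$, because only the expected regret enters \eqref{eq:transfer}. The total is $n+B\cdot O(\eps^{-(k+1)})=O(\eps^{-(k+2)})$ samples. Since $\E\,\hOPT_n\ge\OPT$, the regret is at most $\eps$.
\end{proof}

\section{Hardness of learning relational predictors}

We now show that Theorem~\ref{thm:pairs} is optimal up to logarithmic factors, and that the repeated squaring in Theorem~\ref{thm:poly} is unavoidable.

\begin{theorem}\label{thm:lb}
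For each $k\ge2$ there are constants $q$ and $C$ such that, for all sufficiently small $\eps$, some objective of order $k$, arity $k+1$ and $q$ labels has the following property. Any algorithm that estimates $\OPT$ within $\eps$ with probability $2/3$ for every $\mu$ needs at least
\[
\eps^{-2^k}\big/\log^C(1/\eps)
\]
samples. The same holds for any learner with regret at most $\eps$ for every $\mu$.
\end{theorem}

\paragraph{Enforcing agreement.}
Suppose that each individual has one of $N$ addresses and reports a bit. We want to reward individuals with the same address for reporting the same bit. Waiting for two of them to meet gives a reward of order $1/N$. Comparing each bit with a random signed majority improves this to $N^{-1/2}$.

One more order lets us nearly square the number of addresses. Arrange the addresses in a square table. Each individual uses its labels on pairs to write down an encoding of its entire row, together with a short proof that the row contains its reported bit. Checking one proof is an agreement problem with about $\sqrt N$ addresses. So is comparing one symbol of the encodings across individuals.

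\paragraph{Hiding the optimum.}
In the last step, each individual carries a linear equation over $\F_2$ about its row. The optimum is large if the equations in every row have a common solution, and smaller if they are random. The two cases look the same until the sample contains a number of equations proportional to the size of the table. Appendix~\ref{app:lb} gives the construction in full.

\section{Related works and discussion}

For order $1$, bounds of roughly $\eps^{-4}$ appear in \cite{AFKK,RV,MS}, and Jain, Koehler and Mossel \cite{JKM} treat the free energy of Markov random fields. The optimal rate is due to Bender and Krauthgamer \cite{BK} for Max-Cut and to Bei and Wu \cite{BW} for constraints of fixed arity and alphabet; see also He \cite{He}. The case $k=1$ in Section~\ref{sec:pairs} recovers their rate in the form that our induction needs. Generalization bounds for pairwise and higher-arity learning, such as \cite{CLV,CM}, restrict the hypothesis class, and in return allow hidden target labels.

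Besides \cite{LV,GS,KM1,KM2}, the closest work is that of Carenini and Seth \cite{CS}. They show that testing implies distance estimation with polynomial loss, sharpening the theorem of Fischer and Newman \cite{FN}, by sampling a dense constraint problem with labels on vertices. Distance estimation corresponds to certificates that describe a repaired copy of the input, and the polynomial bound in that case is theirs. We are not aware of an earlier polynomial bound for general objectives of order $k\ge2$, or of an earlier separation between the exponents for different orders.

Several of our tools are borrowed. Conditioning on a few variables to remove correlations is the pinning, or correlation rounding, technique \cite{Mon,RT,BH}. Describing tuples by their relations to reference vertices underlies the Aldous--Hoover theorem \cite{Ald} and its use in property testing \cite{AT}. Replacing a solution one block at a time goes back to \cite{GGR}. In the lower bound, writing down a row and checking a fingerprint follows Merlin--Arthur protocols for the index problem \cite{CCM}, and the expander step is from \cite{PY}. Hiding a random parity is a standard device, used in \cite{KRR} to lower bound the number of samples from a similarity metric.

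We do not determine the exact exponent for $k\ge3$, and we expect the lower bound $2^k$ to be the truth. Our hard objectives use rich feature vectors, so they do not show that the degree in Corollary~\ref{cor:test} is optimal for graphs. It would also be interesting to remove the logarithmic factors in Theorem~\ref{thm:lb}, which come from the length of probabilistically checkable proofs.

\appendix

\section{Analysis of pinning}\label{app:pin}

Fix $k$ and $r$, and put $\gamma=\eps/(2k+4)$ and $u=r^{k+1}/\gamma^2$. In this appendix, tuples of length $i$ take labels in their own alphabet $\Sigma_i$. An objective or labeling of order $j$ has \emph{size $t$}, for a positive integer $t$, if
\[
\ln|\Sigma_i|\le t^{\,j-i+1}/u\qquad\text{for }0\le i\le j.
\]
A random pair $(x,s)$ of features and a labeling is \emph{exchangeable} if its law is invariant under permutations of the indices. The features need not be independent.

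\subsection{Lowering the order}

\begin{lemma}\label{lem:pin}
Let $W$ have arity $r$, order $j\in[k]$ and size $t$. Let $(x,s)$ be exchangeable on $n\ge t+2r$ indices, and let $P=[t]$. There are a labeling $s'$ of $[n]\setminus P$ and objectives $W_y$ for $y\in\X^P$, all of order $j-1$ and size $2^{k+1}t^2$, such that:
\begin{enumerate}
\item[(a)] Given $x_P$, the pair $(x_{[n]\setminus P},s')$ is exchangeable.
\item[(b)] $\E\,\hval_{W_{x_P}}(s')\ge\E\,\hval_W(s)-\gamma$.
\item[(c)] For each $y$ and each predictor $f'$ for $W_y$, there is a random predictor $f$ for $W$ such that $\E\,\val_{W,\mu}(f)\ge\val_{W_y,\mu}(f')-\gamma$ for all $\mu$ simultaneously.
\end{enumerate}
The objectives $W_y$ and the conversion in (c) depend only on $W$ and the law of $(x,s)$.
\end{lemma}

\begin{proof}
For a set $S$ of $j$ indices, let $Z_S$ consist of the labels of its $j!$ orderings. For a set $Q$ of $p$ other indices, let $h(p)$ be the conditional entropy of $Z_S$ given all features and all other labels within $S\cup Q$. By exchangeability, this depends only on $p$. The function $h$ is nonnegative and nonincreasing, and $h(0)\le j!\,t/u$. There are more than $t/r$ multiples of $r$ in $[0,t]$. By telescoping, one of them satisfies
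\begin{equation}\label{eq:plateau}
h(p)-h(p+r)\le j!\,r/u.
\end{equation}
Fix this $p$, and let $Q=[p]\subseteq P$.

For a tuple of $i\le j-1$ indices outside $P$, let its label under $s'$ list the $s$-labels of all tuples of length at most $j$ obtained by inserting zero or more members of $Q$ into it. The logarithm of the number of possible lists is at most
\[
\sum_{l=i}^j\binom li t^{\,l-i}\cdot\frac{t^{\,j-l+1}}u
\le\frac{2^{k+1}t^{\,j-i+1}}u
\le\frac{(2^{k+1}t^2)^{j-i}}u,
\]
as required. Part (a) holds because the construction commutes with permutations of $[n]\setminus P$.

Fix a set $R$ of $r$ indices outside $P$. For $S\subseteq R$, let $C_S$ consist of the features of $S\cup Q$ and the $s'$-labels within $S$. Equivalently, $C_S$ is all the data on $S\cup Q$ except the labels of $j$-tuples contained in $S$. For $|S|=j$, let $\kappa(\cdot\mid C_S)$ be the conditional law of $Z_S$. On values of $C_S$ that have probability zero, let $\kappa$ give every ordering the same fixed label. By exchangeability, $\kappa$ is the same for every $S$ and commutes with reordering $S$.

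We define $W_y$ as an expectation of $W$. The labels of tuples shorter than $j$ are read off from the given labeling of order $j-1$. The $Z_S$ are drawn independently from $\kappa(\cdot\mid C_S)$, with $y$ supplying the features of $Q$.

To prove (b), let $Z$ be the collection of all $Z_S$ with $S\subseteq R$, and let $Z_{-S}$ omit $Z_S$. The chain rule gives $H(Z\mid C_R)\ge\sum_SH(Z_S\mid C_R,Z_{-S})$, and each term on the right equals $h(p+r-j)$. By \eqref{eq:plateau},
\begin{align*}
\E\,\mathrm{KL}\Big(\mathrm{law}(Z\mid C_R)\,\Big\|\,\prod_S\kappa(\cdot\mid C_S)\Big)
&=\sum_SH(Z_S\mid C_S)-H(Z\mid C_R)\\
&\le\binom rj\big(h(p)-h(p+r-j)\big)\le\frac{r^{j+1}}u\le\gamma^2.
\end{align*}
By the inequalities of Pinsker and Jensen, resampling $Z$ changes the expectation of $W$ on $R$ by at most $\gamma$. By exchangeability, the expectations before and after resampling are the two expectations in (b).

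For (c), extend the tags of $f'$ by an independent uniform element of $[D]$, where $D\ge r^2/\gamma$. Read the labels of tuples shorter than $j$ from $f'$. For every possible set of $j$ tagged individuals with distinct new tags, draw the labels of its orderings from $\kappa$, independently across sets. This is well defined because $\kappa$ commutes with reordering. With probability at least $1-\gamma$, independently of everything else, $r$ random individuals have distinct new tags. On this event the expected payoff is exactly $\val_{W_y,\mu}(f')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

The objective $W$ has size $t_k=\lceil u\ln(2q)\rceil$. Define $t_{j-1}=2^{k+1}t_j^2$. Then $t_1+\dots+t_k\le t_0$ and $2t_0\le(2^{k+1}t_k)^{2^k}$. For a suitable $C_k$, we therefore have $n\ge2t_0$.

Let $(x,s)$ be any exchangeable pair on $[n]$. Apply Lemma~\ref{lem:pin} for $j=k,\dots,1$, each time conditionally on the features already pinned. At least $t_0+t_j\ge t_j+2r$ indices are available at order $j$. Let $y$ denote all the pinned features. We obtain an objective $W_y$ of order $0$, with at most $e^{t_0/u}$ labels $a$, on at least $t_0$ remaining indices. By (b),
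\begin{equation}\label{eq:list}
\E\max_a\hval_{W_y}(a)\ge\E\,\hval_W(s)-k\gamma.
\end{equation}
By (c), each pair $(y,a)$ yields a random predictor $f_{y,a}$ whose expected value is at least $\val_{W_y,\mu}(a)-k\gamma$ for every $\mu$.

Now suppose that $\mu$ is fixed or random, and that the features are independent draws from $\mu$. Given $\mu$ and $y$, McDiarmid's inequality shows that each $\hval_{W_y}(a)$ is subgaussian about $\val_{W_y,\mu}(a)$, with variance proxy $r^2/(4t_0)$. Hence
\[
\E\max_a\big(\hval_{W_y}(a)-\val_{W_y,\mu}(a)\big)\le\sqrt{2\cdot\frac{r^2}{4t_0}\cdot\frac{t_0}u}\le\gamma.
\]
If $\hat a$ is the maximizer in \eqref{eq:list}, it follows that
\begin{equation}\label{eq:main}
\E\,\val_\mu(f_{y,\hat a})\ge\E\,\hval_W(s)-(2k+1)\gamma.
\end{equation}

\paragraph{Estimation.}
Fix $\mu$, and let $s$ be uniform among the optimal labelings of the sample. Then $(x,s)$ is exchangeable, and \eqref{eq:main} gives $\E\,\hOPT_n\le\OPT+(2k+1)\gamma$. By Proposition~\ref{prop:easy}, the error is at most $(2k+2)\gamma\le\eps$.

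\paragraph{Learning.}
First draw $\mu$ from a finitely supported prior, and let $s$ be the labeling produced by a $\gamma$-optimal predictor for $\mu$. Again $(x,s)$ is exchangeable. The predictor $f_{y,\hat a}$ is computed from the prior, $W$ and the sampled features alone. By \eqref{eq:main}, this learner has average regret at most $(2k+2)\gamma$ under the prior.

The regret of every learner is $(n+2r)$-Lipschitz in $\mu$ with respect to total variation distance. Take a finite $\gamma/(n+2r)$-net of distributions. The regret vectors of randomized learners on this net form a bounded convex set. By the minimax theorem, some learner has regret at most $(2k+3)\gamma$ on the whole net. Its regret is at most $(2k+4)\gamma=\eps$ for every $\mu$. \qed

\section{Uniform convergence for insertion problems}\label{app:uc}

We prove Lemma~\ref{lem:uc}, assuming as we may that $n$ is large in terms of $r$. The idea is to approximate $\phi_{f,\lambda}$ by solving the insertion problem on an auxiliary sample, where $f$ has few possible restrictions.

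\paragraph{The auxiliary sample.}
Let $m\le n/2$. Generate each of $y_1,\dots,y_m$ independently as follows: with probability $\theta$ pick a uniform index $i\in[n]$ and take $x_i$, and otherwise draw afresh from $\mu$. Let $I$ be the set of indices picked. Given $x$, the $y_t$ are independent draws from $\lambda$. Given the choices of indices and the $y_t$, the points $x_i$ with $i\notin I$ are independent draws from $\mu$.

Each index avoids $I$ with probability $p=(1-\theta/n)^m\ge1/2$. Define
\[
D(\psi)=\frac1{pn}\sum_{i\notin I}\big(\psi(x_i)-\mu\psi\big).
\]
Fix $x$ and $f$, and write $\phi=\phi_{f,\lambda}$. Let $\E'$ denote expectation over the auxiliary sample and its tags under $f$. Then $\E'D(\phi)=(\hat\mu-\mu)\phi$. Also, every random function $\psi$ satisfies
\begin{equation}\label{eq:small}
\E'|D(\psi)|\le4\max_z\E'|\psi(z)|.
\end{equation}

Let $\Phi_l(z)$ be the sample optimum of the insertion problem for $z$ on the first $l$ auxiliary individuals. By hypothesis, uniformly in $x$, $f$ and $z$,
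\begin{equation}\label{eq:inner}
\E'\big(\Phi_l(z)-\phi(z)\big)^2=O(1/l).
\end{equation}
Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:reduce}
(\hat\mu-\mu)\phi\le\E'D(\Phi_m)+O(m^{-1/2}).
\end{equation}
The function $\Phi_l$ is determined by $y_1,\dots,y_l$ and the labeling $g$ of $[l]$ that $f$ induces. There are $e^{O(l^k)}$ such labelings. Below we maximize over all of them, which gives bounds that do not depend on $f$.

\paragraph{Order one.}
Take $m=\lfloor n/2\rfloor$. Here $\Phi_m(z)=\max_{a\in[q]}\mathrm{avg}_J\,V(z,a,y_J,g_J)$ for a function $V$ with values in $[0,1]$. The average is over $(r-1)$-tuples $J$ of distinct auxiliary indices, and the restriction $g_J$ of $g$ takes at most $q^r$ values.

Maurer's inequality \cite{Mau} states that if $F:\mathbb R^q\to\mathbb R$ is $1$-Lipschitz in the Euclidean norm, then $\E\sup_v\sum_i\sigma_iF(v_i)\le\sqrt2\,\E\sup_v\sum_{i,a}\sigma_{ia}v_{ia}$. Here $v$ ranges over any finite set of sequences of vectors, and the $\sigma$'s are independent uniform signs. Condition on $I$ and the $y_t$, symmetrize, and apply this inequality with $F=\max$:
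\[
\E\max_gD(\Phi_m)\le\frac{4\sqrt2}n\,\mathrm{avg}_J\,\E\max_{g_J}\sum_{i\notin I}\sum_a\sigma_{ia}V(x_i,a,y_J,g_J)
\le\frac{4\sqrt2}n\sqrt{2nq\,r\ln q}.
\]
This is $O(n^{-1/2})$, and \eqref{eq:reduce} proves the lemma for $k=1$.

\paragraph{Order two.}
Let $m_j=2^jr$, and take $m=m_L\in(\sqrt n/4,\sqrt n/2]$. Write $\Phi_m=\sum_{j=0}^L\psi_j$, where $\psi_0=\Phi_{m_0}$ and $\psi_j=\Phi_{m_j}-\Phi_{m_{j-1}}$. We have $\E'\psi_j(z)^2=O(1/m_j)$, by \eqref{eq:inner} for $j\ge1$ and trivially for $j=0$.

Put $\eta_j=m_j^{3/2}/\sqrt n$, and let $\bar\psi_j$ be $\psi_j$ clipped to $[-1/\eta_j,1/\eta_j]$. Since $|\psi_j-\bar\psi_j|\le\eta_j\psi_j^2$, inequality \eqref{eq:small} shows that clipping changes $\E'D(\psi_j)$ by $O(\eta_j/m_j)$. Define
\[
M_j=\max_g\Big\{\sum_{i\notin I}\big(\bar\psi_j(x_i)-\mu\bar\psi_j\big)-\eta_jn\,\mu(\bar\psi_j^2)\Big\},
\]
where $g$ ranges over the labelings of $[m_j]$. Then for every $f$,
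\[
\E'D(\psi_j)\le\frac{\E'M_j}{pn}+O(\eta_j/m_j),
\]
and $\E'M_j$ does not depend on $f$.

Condition on $I$ and the $y_t$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mu e^{\eta_j(\bar\psi_j-\mu\bar\psi_j)}\le e^{\eta_j^2\mu(\bar\psi_j^2)}$ for each $g$. Hence $\E e^{\eta_jM_j}$ is at most the number of labelings, and $\E M_j=O(m_j^2/\eta_j)$. Substituting in \eqref{eq:reduce},
\[
\E\sup_f(\hat\mu-\mu)\phi_{f,\lambda}
\le O(m^{-1/2})+\sum_{j=0}^LO\Big(\frac{m_j^2}{\eta_jn}+\frac{\eta_j}{m_j}\Big)
=O\big(m^{-1/2}+\sqrt{m/n}\big)=O(n^{-1/4}).
\]
This proves the lemma for $k=2$. \qed

\section{Hardness for relational predictors}\label{app:lb}

Constants in this appendix may depend on $k$. A \emph{game of order $k$} draws $k+1$ individuals independently, one from each of $k+1$ finite probability spaces. Its payoff lies in $[-1,1]$ and depends on their features and on labels attached to proper subsets of them. Each label is a function of the features of its subset.

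A game gives an objective of order $k$ and arity $k+1$. Mix the spaces with equal weights, pay $0$ unless the individuals come from the spaces in the right order, and map $[-1,1]$ affinely onto $[0,1]$. This scales differences of values by a constant. Tags do not help, since the individuals in a scoring tuple have distinct features. Labels also gain nothing from an independent feature component that the payoff ignores, since that component can be fixed to its best value.

\subsection{Agreement tests}

Let $Z$ be a finite probability space with an address map $Z\to[N]$ whose value is uniformly distributed. For $b:Z\to\{\pm1\}$, let $\dis(b)=\Pr[b(z)\ne b(z')]$, where $z$ and $z'$ are drawn independently given a common uniform address.

\begin{definition}[Agreement test]
An agreement test of order $k$, with $N$ addresses and strength $\gamma$, consists of spaces $Y_1,\dots,Y_k$, a number $v$, and a payoff for individuals $z,y_1,\dots,y_k$. The payoff depends on $z$ only through its address and the labels, one of which is a bit $b(z)$. For every $Z$ and $b$ as above, the maximum value over the other labels is at most $v-\gamma\,\dis(b)$, and equals $v$ if $\dis(b)=0$.
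\end{definition}

\begin{lemma}\label{lem:base}
For even $N$, there is an agreement test of order $1$ with $N$ addresses, binary labels and strength $1/(6\sqrt N)$.
\end{lemma}
\begin{proof}
Let $w=(w_0,\dots,w_N)$ be uniform signs, with label $f(w)\in\{\pm1\}$. If $z$ has address $i$, pay $f(w)\,(w_0/N+w_ib(z))/2$. Let $\bar b_i$ be the mean of $b$ at address $i$. The best $f$ has value $\E|w_0+\sum_iw_i\bar b_i|/(2N)$.

Let $S_j$ be a sum of $j$ uniform signs, and put $A_j=\E|S_j|$. Then $A_{j+1}-A_j=\Pr[S_j=0]$, which is at least $1/\sqrt{2N}$ for even $j\le N$. As $N$ is even, $A_{N+1}-A_j\ge(N+1-j)/(2\sqrt{2N})$ for $j\le N+1$. Round each $\bar b_i$ independently to its sign with probability $|\bar b_i|$, and to $0$ otherwise. Jensen's inequality gives
\[
\E\Big|w_0+\sum_iw_i\bar b_i\Big|\le A_{N+1}-\frac1{2\sqrt{2N}}\sum_i(1-|\bar b_i|),
\]
with equality if every $|\bar b_i|=1$. Take $v=A_{N+1}/(2N)$, and note that $\dis(b)=\frac1N\sum_i(1-\bar b_i^2)/2\le\frac1N\sum_i(1-|\bar b_i|)$.
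\end{proof}

\subsection{Proofs that can be checked by agreement}

We use two published results. Distances between words are relative Hamming distances.

\begin{itemize}
\item \emph{Codes} \cite{Spi}. There are systematic binary codes with $m$ message bits, length $O(m)$, distance bounded below by a positive constant, and encoding circuits of size $O(m)$.
\item \emph{Short proofs of proximity} \cite{Din}, building on \cite{BS}. For each $\delta>0$ there is $\kappa>0$ such that every circuit of size $s$ has an associated 3-CNF formula, on its inputs and auxiliary variables, with $s\log^{O(1)}s$ clauses and the following properties. Every accepted input extends to a satisfying assignment. Every assignment that violates less than a $\kappa$ fraction of the clauses restricts to an input within distance $\delta$ of an accepted input. (This is Dinur's assignment tester, with each constant-size constraint written as a 3-CNF.)
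\end{itemize}

A \emph{claim} is a pair $\theta=(u,\tau)\in\F_2^m\times\F_2$. A vector $a\in\F_2^m$ \emph{satisfies} it if $\langle a,u\rangle=\tau$.

\begin{lemma}\label{lem:graph}
There are constants $c,\beta>0$ and a power of two $d\ge2$ with the following property. For each $m\ge2$ there are a power of two $M\le m\log^{O(1)}(2m)$ and words $w_a\in\{\pm1\}^M$, for $a\in\F_2^m$, at pairwise distance at least $\beta$. For each claim $\theta$ there is a $d$-regular multigraph $G_\theta$ on $[M]$, with a rule that converts a label $\sigma(e)\in[8]$ at a vertex $e$ into an output bit and one bit for each half-edge at $e$, such that:
\begin{enumerate}
\item[(i)] If $a$ satisfies $\theta$, some $\sigma$ has output word $w_a$ and gives equal bits to the two halves of every edge.
\item[(ii)] If less than a $c$ fraction of the edges have unequal halves, the output word is within $\beta/4$ of $w_a$ for some $a$ that satisfies $\theta$.
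\end{enumerate}
\end{lemma}
\begin{proof}
Pad the code so that its length $L$ is a power of two, and let $2\beta$ be a constant lower bound on its distance. A circuit of size $O(m)$ checks that a word encodes a vector satisfying $\theta$. Take its formula with $\delta=\beta/4$. For the unsatisfiable claim $(0,1)$, take a fixed unsatisfiable formula and decrease $\kappa$ if necessary. Let $M/2$ be the least power of two that is at least $L$ and at least the number of clauses for every claim.

Half of the vertices represent clauses, repeated as evenly as possible. Such a vertex holds three occurrences of variables. Its label selects values for these occurrences that satisfy the clause, and its output bit is $+1$. The other vertices are divided equally among the $L$ input variables. Each holds one occurrence of its variable, whose value is selected by the label and is also the output bit. Let $w_a$ be the output word obtained from the encoding of $a$.

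Join the occurrences of each variable by an expander of fixed even degree and edge expansion at least $1$. A half-edge carries the value of its occurrence. Add loops with constant bits to make the degree $d$. Part (i) is immediate.

For (ii), give each variable the majority value of its occurrences. By expansion, at most $cdM/2$ occurrences differ from their majority. For small enough $c$, the majority assignment violates less than a $\kappa$ fraction of the clauses. Its input part is then within $\delta$ of the encoding of some $a$ satisfying $\theta$. The output word is within $\delta/2+cd/2\le\beta/4$ of $w_a$, again for small enough $c$.
\end{proof}

\subsection{Squaring the number of addresses}

Suppose now that each $z\in Z$ has a uniformly distributed \emph{row} $\rho(z)\in[R]$ and a claim $\theta(z)$. A \emph{decoding} assigns to each $z$ either a vector $a_z$ that satisfies $\theta(z)$, or the symbol $\bot$. A pair $z,z'$ \emph{fails} if either is assigned $\bot$ or if $a_z\ne a_{z'}$. The \emph{failure probability} refers to $z$ and $z'$ drawn independently given a common uniform row.

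\begin{lemma}\label{lem:row}
Suppose there are agreement tests of order $k$ and strength $\gamma$, with alphabets of constant size, for $R$ addresses and for $dM/2$ addresses. Then there are a number $v'$ and a game of order $k+1$, with an alphabet of constant size, whose payoff depends on $z$ only through $\rho(z)$, $\theta(z)$ and the labels. For every $Z$ as above:
\begin{enumerate}
\item[(i)] If the claims in each row have a common solution, value $v'$ is attainable.
\item[(ii)] For every choice of labels there is a decoding, with failure probability $F$, such that the value is at most $v'-\Omega(\gamma F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The individuals are $z$, a uniform vertex $e\in[M]$, and $y_1,\dots,y_k$. Each $y_j$ has one independent component for each of the two given tests. The pair $(z,e)$ carries a label $\sigma(z,e)\in[8]$, interpreted in $G_{\theta(z)}$. The payoff is the average of the following two payoffs, whose other labels are stored in separate components.

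\begin{enumerate}
\item For fixed $z$, run the agreement test on the half-edges $(e,i)\in[M]\times[d]$ of $G_{\theta(z)}$. The address of a half-edge is its edge, and its bit is given by $\sigma(z,e)$. Each label of this test is stored on its subset together with $z$. A label involving $(e,i)$ is the $i$th component of a label involving $e$, and the payoff is averaged over $i\in[d]$.
\item For fixed $e$, run the agreement test on $Z$ with address $\rho(z)$ and the output bit of $\sigma(z,e)$. Each label of this test is stored on its subset together with $e$.
\end{enumerate}

Every label involves at most $k+1$ individuals. Let $v'$ be the average of the two values $v$. Part (i) follows from Lemma~\ref{lem:graph}(i).

For (ii), let $U_z$ be the fraction of edges with unequal halves under $\sigma(z,\cdot)$, and let $o_z$ be its output word. The disagreement in the first test is $U_z/2$. The disagreement in the second, averaged over $e$, is $\E\,\mathrm{dist}(o_z,o_{z'})$ for $z,z'$ in a common row. The value is therefore at most
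\[
v'-\frac\gamma2\Big(\frac12\E\,U_z+\E\,\mathrm{dist}(o_z,o_{z'})\Big).
\]
Decode $z$ by Lemma~\ref{lem:graph}(ii) if $U_z<c$, and to $\bot$ otherwise. Distinct decoded vectors force $\mathrm{dist}(o_z,o_{z'})\ge\beta/2$. By Markov's inequality,
\[
F\le\frac2c\,\E\,U_z+\frac2\beta\,\E\,\mathrm{dist}(o_z,o_{z'}),
\]
which proves (ii).
\end{proof}

\begin{lemma}\label{lem:tests}
For each $k\ge1$ and each power of two $N\ge2$, there is an agreement test of order $k$ with $N$ addresses, an alphabet of constant size, and strength $N^{-1/2^k}/\log^{O(1)}(2N)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:base} covers $k=1$, and also covers $N=2$ by ignoring the extra individuals. To pass from $k$ to $k+1$, write $N=Rm$ with powers of two $2\le R,m\le\sqrt{2N}$, and view an address as a pair $(\rho,j)\in[R]\times[m]$. Identify signs with elements of $\F_2$. Give $z$ the row $\rho$ and the claim that coordinate $j$ equals $b(z)$; the payoff can compute this claim from the address and the label. Apply Lemma~\ref{lem:row}.

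If $\dis(b)=0$, the claims in each row have a common solution. In general, draw $z,z'$ with a common address, and draw $z''$ independently from their row. If $b(z)\ne b(z')$, then $(z,z'')$ or $(z',z'')$ fails. Hence $\dis(b)\le2F$ for every decoding, and the strength drops by only a constant factor. Both $R$ and $dM/2$ are at most $\sqrt N\log^{O(1)}(2N)$, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Let $m$ be a large power of two. Apply Lemma~\ref{lem:row} with $R=m$ and the tests of order $k-1$ from Lemma~\ref{lem:tests}. The features of $z$ are its row and its claim, $z=(\rho,u,\tau)$. This fixes the objective. We consider two ways to choose the distribution of $z$, and in both $(\rho,u)$ is uniform.

In the \emph{planted} case, we first draw $a_1,\dots,a_m\in\F_2^m$ uniformly, and then always set $\tau=\langle a_\rho,u\rangle$. The optimum of the game is $v'$.

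In the \emph{null} case, $\tau$ is an independent uniform bit. Whatever vector a decoding assigns to $z$, it violates the claim of an independent $z'$ in the same row with probability $1/2$. Every decoding therefore has $F\ge1/2$. By Lemmas~\ref{lem:row} and~\ref{lem:tests}, the planted value of $\OPT$ exceeds the null value by at least
\[
\Delta=m^{-1/2^{k-1}}\big/\log^{C'}m
\]
for a constant $C'$.

Now take at most $m^2/12$ samples. A given row receives at most $m/12$ of them in expectation, so by the Chernoff bound it receives $m/2$ or more with probability at most $2^{-m/2}$. Fewer than $m/2$ uniform vectors in $\F_2^m$ are linearly dependent with probability at most $2^{-m/2}$. When the sampled vectors $u$ are linearly independent within each row, the planted bits $\tau$ are independent and uniform. Thus the laws of the sample in the two cases are within $2m\,2^{-m/2}=o(1)$ in total variation.

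Choose $m$ as large as possible subject to $\Delta\ge100\eps$. Then $m^2\ge\eps^{-2^k}/\log^{O(1)}(1/\eps)$. An estimator with accuracy $\eps$ distinguishes the two cases with probability $2/3$, so it needs more than $m^2/12$ samples.

Finally, consider a learner with regret at most $\eps$. In the planted case, its output is within $\Delta/4$ of the optimum with probability at least $0.96$. In the null case, its value is always at least $\Delta$ below the planted optimum. Evaluating the output on $O(\Delta^{-2})$ further samples therefore distinguishes the cases. Since $k\ge2$, we have $\Delta^{-2}=o(m^2)$, so the learner also needs $\Omega(m^2)$ samples. \qed

\end{document}
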